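# How Much Concentration Theory Does a Counterfactual Audit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pilot–plan–certify theorem of Anonymous (2027) shows that an audit sized from independent pilot data is safe, attains a target power, and approaches an oracle budget. Its proof combines several tail inequalities, two of which rest on concentration for self-bounding functions, and assigns a separate failure event to each statistic. We give a simpler proof for the same certificates, planner, and constants. The method is to condition on the event that the audit fails and take the expectation of the certificate. One lemma, derived from Jensen's inequality, controls every statistic under this conditioning. It removes the self-bounding theory and replaces three power analyses by one. It also raises the finite-budget power guarantees for $J$ candidates from $1-3J\beta$, $1-3(J+1)\beta$, and $1-2J\beta$ to a common $1-J\beta$. All concentration bounds are proved here. The only imported theorem is the Berry–Esseen inequality, whose constant is part of the definition of one planning test.

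## 1 Introduction

A counterfactual audit compares fine-tuned candidates with a factual baseline on independent task anchors, each observed under several nuisance edits. A candidate is certified when an upper confidence bound on its worst-case loss increase is negative. Anonymous (2027), henceforth *the audit paper*, shows how to size such an audit from a pilot. Its main result, Theorem 2, guarantees safety, conditional power, and convergence of the selected budget. That result builds on three certificate propositions and on a finite-budget power bound, Theorem 1.

The certificates contain sample means, sample standard deviations, and inverted Kullback–Leibler (KL) bounds. The existing proof bounds the tail of each and then counts exceptional events, estimator by estimator. We ask: *can one elementary estimate control the entire certificate?*

It can, if we bound conditional expectations. Conditioning on an event of probability at least $\exp(-u)$ inflates the expectation of a nonnegative variable by at most $\exp(u)$. This limits how far the expected sample mean can move. It also limits the sample variance, which is an average of sample means over disjoint pairs. Since expectations add, these bounds hold together at no further cost in probability.

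**Contributions.**

- **One elementary lemma.** Lemma 1 supplies all the concentration needed for safety, power, and pilot coverage.
- **One power argument.** A single event per candidate handles all three estimators and strengthens the audit paper's Theorem 1.
- **The full planning theorem.** We prove all three parts of its Theorem 2, for both power witnesses, without assuming any of its lemmas.

## 2 Related Work

**Empirical Bernstein bounds.** Variance-adaptive confidence bounds were developed by Audibert et al. (2009) and Maurer & Pontil (2009). The audit paper imports Theorems 4 and 10 of the latter. Their proofs use a fourth-moment lemma and the self-bounding inequality of Maurer (2006), which comes from the entropy method. For $N$ observations in $[0,1]$ and failure probability $\exp(-u)$, their standard-deviation radius is $\sqrt{2u/(N-1)}$. Martinez-Taboada & Ramdas (2025) construct sharper variance intervals. Our task is to justify the existing audit certificates with less machinery.

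**Sample variance as a U-statistic.** Averaging over disjoint pairs is due to Hoeffding (1963, Section 5). Peel et al. (2010) and Nguyen (2019) apply Bernstein's inequality in this framework, and are the closest precedents for our treatment of the variance. Nguyen's lower-tail radius is about $1.79\sqrt{u/\lfloor N/2\rfloor}$, which his Remark 3 notes is weaker than the Maurer–Pontil bound. It is too large to give the audit's coefficient $7/3$ by the usual union bound. Using binary KL and its classical Hellinger lower bound instead gives $\sqrt{u/(N-1)}$. This argument needs identically distributed observations, which the audit assumes and Maurer and Pontil do not.

**Conditioning and union bounds.** Proving concentration by conditioning on the exceptional event goes back to Csiszár (1984) and Marton (1986). That Chernoff bounds can be added without a union bound is also known, as subadditivity of entropic value-at-risk (Ahmadi-Javid, 2012); see also Grünwald et al. (2023, Remark 10). Our exponential-moment estimates are textbook ones (Boucheron et al., 2013). The contribution is to combine these ideas into a single proof for the nonlinear audit certificates.

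**Robust risk and pilot planning.** The mean–variance envelope is standard in chi-square robustness (Duchi & Namkoong, 2019). Hickernell et al. (2012) choose a sample size from a pilot variance bound and a Berry–Esseen inequality. The endpoints, pilot intervals, and witnesses below belong to the audit paper. We also retain its short arguments for the envelope, the Hellinger bound on the KL radius, the pilot intervals, the tangent witness, and finite-menu stability, and we write them out in full.

## 3 Certification Interface

Fix $J$ candidates, a factual model, and a shift radius $\rho\ge0$. Labels are deterministic and valid, and losses lie in $[0,B]$. An anchor consists of a task state $C$ and an even number $K$ of nuisance siblings, drawn IID from the reference law given $C$. Anchors are IID.

For one candidate, let $Z_1$ be its loss, $Z_0$ the factual loss, and $Z=Z_1-Z_0$. Put $\Delta=\mathbb EZ$ and $V=\mathbb E\operatorname{Var}(Z\mid C)$. The robust loss increase is

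$$\Psi=\sup\{\mathbb E[wZ]:\ w\ge0,\ \mathbb E[w\mid C]=1,\ \mathbb E(w-1)^2\le\rho\}.$$

The sibling values $Z^{(1)},\dots,Z^{(K)}$ of an anchor give

$$M=\frac1K\sum_{k=1}^KZ^{(k)},\qquad Q=\frac1K\sum_{k=1}^{K/2}\big(Z^{(2k-1)}-Z^{(2k)}\big)^2,$$

with $\mathbb EM=\Delta$ and $\mathbb EQ=V$. Define $M_i,Q_i,V_i$ in the same way from $Z_i$, for $i=0,1$.

### 3.1 Three endpoints from two kinds of term

Take $N\ge2$ anchors. A bar denotes a sample mean, $s^2$ the unbiased sample variance, and $\mathrm{kl}$ the Bernoulli KL divergence. Each term below has its own error level $e\in(0,1)$, with $t=\log(2/e)$ and $L=\log(1/e)$.

For an anchor response $X$ in an interval of length $R$, the *mean term* is

$$\mathsf{EB}(X)=\bar X+s\sqrt{2t/N}+\frac{7Rt}{3(N-1)}.$$

Its *target* is $\mathbb EX$. For $Q\in[0,c]$ with $\mathbb EQ\le c/2$, the *sensitivity term* is $\mathsf S(Q)=f(\bar Q)$, where

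$$f(q)=\sqrt{\rho\min\{c/2,H(q)\}},\qquad H(q)=c\max\{y\in[q/c,1]:\mathrm{kl}(q/c,y)\le L/N\}.$$

Its target is $\sqrt{\rho\,\mathbb EQ}$. The audit paper's endpoints are the following sums, and $\Theta$ results from replacing each term by its target.

| Estimator | Endpoint $U$ | Ranges | $\Theta$ |
|---|---|---|---|
| Paired | $\mathsf{EB}(M)+\mathsf S(Q)$ | $R=2B$, $c=2B^2$ | $\Delta+\sqrt{\rho V}$ |
| Separate | $\mathsf{EB}(M_1)+\mathsf{EB}(-M_0)+\mathsf S(Q_1)+\mathsf S(Q_0)$ | $R=B$, $c=B^2/2$ | $\Delta+\sqrt{\rho V_1}+\sqrt{\rho V_0}$ |
| Generic, $\eta>0$ | $\rho\eta+\mathsf{EB}(M+Q/(4\eta))$ | $R=B+\max\{B,B^2/(2\eta)\}$ | $\Delta+\rho\eta+V/(4\eta)$ |

The generic endpoint may be minimized over a frozen finite grid of $\eta$. A confidence allocation is *valid* if the levels of all distinct terms, over all candidates and grid points, sum to at most $\delta$. The allocations in the audit paper's Theorems 1 and 2 have this property. A candidate is *certified* if $U<0$, and falsely certified if also $\Psi\ge0$.

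### 3.2 A lemma for every term

Write $\mathbb E_A=\mathbb E[\,\cdot\mid A]$.

**Lemma 1 (Sample moments under conditioning).** *Let $X_1,\dots,X_N$ be IID in an interval of length $R$, with mean $\mu$ and variance $\sigma^2$. Let $u>0$, and let $A$ be any event with $\Pr(A)\ge\exp(-u)$. Then*

$$|\mathbb E_A\bar X-\mu|\le\sigma\sqrt{2u/N}+\frac{Ru}{3N}.\tag{1}$$

*If the observations lie in $[0,c]$, then*

$$\mathrm{kl}(\mathbb E_A\bar X/c,\ \mu/c)\le u/N\qquad\text{and}\qquad\Big|\sqrt{\mathbb E_A\bar X}-\sqrt\mu\Big|\le\sqrt{cu/N}.\tag{2}$$

*If $N\ge2$, then*

$$\Big|\sqrt{\mathbb E_As^2}-\sigma\Big|\le R\sqrt{u/(N-1)}.\tag{3}$$

Taking $A$ to be a tail event gives confidence bounds, and hence safety.

**Proposition 1 (Safety).** *Each term falls below its target with probability at most its level $e$. Under a valid allocation, with probability at least $1-\delta$, every candidate satisfies $\Psi\le U$.*

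Appendices A.1 and A.2 contain the proofs.

## 4 Predicting Cost from a Single Event

For $\beta\in(0,1)$ and $u=\log(1/\beta)$, the audit paper's widths (D.3) and (D.4) are

$$\mathcal B_R(\sigma)=\sigma\Big(\sqrt{\tfrac{2u}N}+\sqrt{\tfrac{2t}N}\Big)+R\Big\{\frac{2u}{3N}+\frac{2\sqrt{tu}}{\sqrt{N(N-1)}}+\frac{7t}{3(N-1)}\Big\},$$

$$\mathcal A_c(V,\Omega)=\sqrt{\tfrac{cL}N}+\min\Big\{\sqrt{\tfrac{cu}N},\ \sqrt{V+\sqrt{\tfrac{2\Omega u}N}+\tfrac{2cu}{3N}}-\sqrt V\Big\}.$$

Give $\mathsf{EB}(X)$ the width $\mathcal B_R(\sqrt{\operatorname{Var}X})$, and give $\mathsf S(Q)$ the width $\sqrt\rho\,\mathcal A_c(\mathbb EQ,\operatorname{Var}Q)$. Let $W$ be the sum of the widths in an endpoint.

**Theorem 1 (Finite-budget power).** *Each of the three endpoints satisfies*

$$\Pr(U>\Theta+W)\le\beta.$$

*Hence, if $\Theta+W<0$ for every candidate, all candidates are certified with probability at least $1-J\beta$. For a grid endpoint, the condition is needed at one outcome-independent $\eta$ per candidate. If $\mathbb EQ=0$, the corresponding $\mathcal A_c$ may be replaced by $\sqrt{c(1-\exp(-L/N))}$.*

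The right sides of the audit paper's conditions (7)–(9) are $\gamma-s_P$, $\gamma-s_S$, and $\gamma-s_P-q_\eta$. By their definitions, these are the three values of $-\Theta$. Thus the hypotheses are identical and our failure probability is smaller. For power $p$ it suffices to take $\beta=(1-p)/J$, so the original choice $(1-p)/[6(J+1)]$ also suffices.

**Why one event is enough.** If $A=\{U>\Theta+W\}$ had probability at least $\beta$, Lemma 1 would bound the conditional mean of each term by its target plus its width. Adding these bounds would give $\mathbb E_AU\le\Theta+W$, which is impossible. Appendix A.3 checks the constants.

## 5 From Conditional Moments to a Pilot-Based Plan

Fix $p\in[1/2,1)$ and a finite menu. Each entry specifies $N\ge2$, an even $K$, an estimator (including $\eta$ if generic), and a valid allocation. The data form three independent blocks: $r_0$ design anchors, $r_1\ge2$ estimation anchors, and the final audit.

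**Design block.** Each function $f$ is concave (Appendix B.2). The design block selects a supporting line of $f$ at a positive point. Substituting these lines in an endpoint gives

$$U\le\bar Y+b_N+\sum_{k=1}^d\Big\{s_k\sqrt{2t_k/N}+\frac{7R_kt_k}{3(N-1)}\Big\}.\tag{4}$$

Here $Y$ is a linear combination of the anchor statistics, $b_N$ collects the constants, and $k$ indexes the $d\le2$ mean terms. Every scalar response used by the menu, including each $Y$, has a valid declared enclosing interval. The design block also picks a center in that interval.

**Estimation block.** For each response, this block supplies bounds $\mu^\pm$ on its mean, $\sigma^\pm$ on its standard deviation, and $T^+$ on its third absolute central moment. Appendix B.1 gives the formulas and shows that all the bounds hold together with probability at least $1-\delta_{\rm plan}$.

**Two witnesses.** Fix $0<\beta\le(1-p)/J$ and $\beta_s\in(0,1)$. The *moment witness* is

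$$\Theta^++W^+<0.\tag{5}$$

Here $\Theta^+$ uses upper bounds on the means. The width $W^+$ uses upper bounds on the variances and the lower bound on $\mathbb EQ$ in $\mathcal A_c$, without the refinement at zero.

The *normal witness* requires $\sigma_Y^->0$,

$$q_N:=1-\frac{1-p}J+d\beta_s+\varepsilon_N<1,\qquad\text{where }\varepsilon_N=\frac{0.56\,T_Y^+}{(\sigma_Y^-)^3\sqrt N},$$

and, with $\Phi$ the standard normal distribution function,

$$\mu_Y^++b_N+\frac{\Phi^{-1}(q_N)\sigma_Y^+}{\sqrt N}+\sum_{k=1}^d\Big\{\sqrt{\tfrac{2t_k}N}\Big(\sigma_k^++R_k\sqrt{\tfrac{2\log(1/\beta_s)}{N-1}}\Big)+\frac{7R_kt_k}{3(N-1)}\Big\}<0.\tag{6}$$

An entry is *feasible* if every candidate passes a witness. The planner returns a feasible entry of least size $\widehat N$, with frozen tie-breaking. If no entry is feasible, it reports this and certifies nothing.

**Theorem 2 (Safety, power, and the oracle limit).** *In this setting:*

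1. *Given any pilot history, the probability of a false certification is at most $\delta$.*
2. *With probability at least $1-\delta_{\rm plan}$ over the pilot, any returned plan certifies all $J$ candidates with conditional probability at least $p$.*
3. *Let $r_0,r_1\to\infty$ and assume the following.*
   - *(Consistency.) The supporting lines converge in probability to fixed lines, the centers converge in probability to the means of the limiting responses, and the enclosures stay bounded in probability.*
   - *(Enabled denominators.) For some $\kappa>0$, every normal witness has $\Pr(0<\sigma_Y^-<\kappa)\to0$.*
   - *(Separation.) At the limiting lines and their true moments, no $q_N$ equals $1$ and no left side of (5) or (6) equals $0$, wherever these are defined.*

   *If the same planner, given those lines and moments, returns a budget $N_{\rm wit}$, then $\Pr(\widehat N=N_{\rm wit})\to1$. In particular, $\widehat N/N_{\rm wit}\to1$ in probability.*

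This is the audit paper's Theorem 2, with its regularity conditions written out. Appendix B.3 gives the proof. It uses only the coverage and consistency of the pilot bounds, so it applies to any other confidence set with those two properties. As in the original, part 2 makes no promise that a feasible entry exists, and part 3 concerns only the final block.

## 6 Discussion and Conclusion

The simplification lies in the probabilistic core of the theorem.

| Step | Original proof | Present proof |
|---|---|---|
| Sample standard deviation | Self-bounding concentration and a fourth-moment lemma, via Maurer–Pontil | Inequality (2) on disjoint pairs |
| KL coverage and KL width | Separate Bernoulli and Poisson-type Chernoff arguments | Inequality (2) again |
| Finite-budget power | Three analyses, with $3J$, $3(J+1)$, and $2J$ events | One analysis, with $J$ events |

The estimate that the audit already needs for nuisance sensitivity therefore also controls its sample variances. Stating that estimate for conditional means then removes the event counting within a certificate.

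We have not removed Berry–Esseen. The normal witness is defined through its error term, and we invoke it once, exactly where the audit paper does. Safety, pilot coverage, Theorem 1, the moment witness, and the oracle limit do not depend on it. The audit paper's finite-catalog certificates and information lower bounds are separate results and are not treated here.

## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155:1105–1123, 2012.

Anonymous. When can counterfactual audits certify a fine-tuning gain? Submission to ICLR, 2027.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410:1876–1902, 2009.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

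I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3):768–793, 1984.

J. C. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *Journal of Machine Learning Research*, 20(68):1–55, 2019.

P. D. Grünwald, M. F. Pérez-Ortiz, and Z. Mhammedi. Exponential stochastic inequality. arXiv:2304.14217, 2023.

F. J. Hickernell, L. Jiang, Y. Liu, and A. Owen. Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. arXiv:1208.4318, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

D. Martinez-Taboada and A. Ramdas. Sharp empirical Bernstein bounds for the variance of bounded random variables. arXiv:2505.01987, 2025.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3):445–446, 1986.

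A. Maurer. Concentration inequalities for functions of independent variables. *Random Structures & Algorithms*, 29(2):121–138, 2006.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*, 2009. arXiv:0907.3740.

H. D. Nguyen. Concentration-based confidence intervals for U-statistics. arXiv:1903.01679, 2019.

T. Peel, S. Anthoine, and L. Ralaivola. Empirical Bernstein inequalities for U-statistics. In *Advances in Neural Information Processing Systems*, 2010.

I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.

# Appendix

Appendix A treats a fixed audit. Appendix B adds the pilot.

## A Conditional Moments, Certificates, and Power

### A.1 Proof of Lemma 1

For every real $\lambda$, Jensen's inequality, the bound on $\Pr(A)$, and independence give

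$$\exp(N\lambda\,\mathbb E_A\bar X)\le\mathbb E_A\exp(N\lambda\bar X)\le\exp(u)\,\big(\mathbb E\exp(\lambda X)\big)^N.$$

Equivalently,

$$\lambda\,\mathbb E_A\bar X-\log\mathbb E\exp(\lambda X)\le u/N.\tag{A.1}$$

**Inequality (1).** Center $X$, so that $\mu=0$ and $|X|\le R$. For $k\ge2$ we have $\mathbb E|X|^k\le\sigma^2R^{k-2}$ and $k!\ge2\cdot3^{k-2}$. Summing the exponential series gives

$$\log\mathbb E\exp(\lambda X)\le\frac{\lambda^2\sigma^2}{2(1-\lambda R/3)}\qquad(0<\lambda<3/R).$$

With $1/\lambda=R/3+y$, inequality (A.1) yields

$$\mathbb E_A\bar X\le\frac{Ru}{3N}+\frac{yu}N+\frac{\sigma^2}{2y}.$$

Take the infimum over $y>0$, and repeat for $-X$.

**Inequality (2).** Rescale to $c=1$. Convexity gives $\mathbb E\exp(\lambda X)\le1-\mu+\mu\exp(\lambda)$. The first claim now follows from (A.1) and the identity

$$\mathrm{kl}(x,y)=\sup_\lambda\{\lambda x-\log(1-y+y\exp(\lambda))\}.\tag{A.2}$$

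For interior $x,y$ the supremum is attained at $\exp(\lambda)=x(1-y)/[y(1-x)]$. The boundary cases follow by letting $\lambda\to\pm\infty$.

Next, $\log z\ge1-1/z$ at $z=\sqrt{x/y}$ gives $x\log(x/y)\ge(\sqrt x-\sqrt y)^2+x-y$. Add the same inequality for $(1-x,1-y)$. The linear terms cancel, so

$$\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2,\tag{A.3}$$

with the usual conventions at the boundary. This proves the second claim.

**Inequality (3).** Put $m=\lfloor N/2\rfloor$. For a permutation $\pi$ of the sample, let

$$G_\pi=\frac1m\sum_{k=1}^m\frac{(X_{\pi(2k-1)}-X_{\pi(2k)})^2}2.$$

This is a mean of $m$ IID variables in $[0,R^2/2]$ with expectation $\sigma^2$. By (2),

$$\Big|\sqrt{\mathbb E_AG_\pi}-\sigma\Big|\le R\sqrt{u/(2m)}\le R\sqrt{u/(N-1)}.$$

The sample variance is the average of $(X_i-X_j)^2/2$ over all pairs, hence the average of $G_\pi$ over all $\pi$. So $\mathbb E_As^2$ lies between the smallest and largest $\mathbb E_AG_\pi$, which proves (3). ∎

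### A.2 Proof of Proposition 1

Let $G$ be a bounded statistic and $I$ an interval. If $A=\{G\in I\}$ has positive probability, then $\mathbb E_AG\in I$. Therefore *any interval of values that Lemma 1 excludes for $\mathbb E_AG$ contains $G$ with probability less than $\exp(-u)$.* Taking $G=\bar X$ or $G=s^2$, each of the three events

$$\mu-\bar X>\sigma\sqrt{\tfrac{2u}N}+\tfrac{Ru}{3N},\qquad\sigma-s>R\sqrt{\tfrac u{N-1}},\qquad s-\sigma>R\sqrt{\tfrac u{N-1}}\tag{A.4}$$

has probability at most $\exp(-u)$.

**Mean terms.** Exclude the first two events with $u=t$, at total cost $2\exp(-t)=e$. Then

$$\mu-\bar X\le s\sqrt{2t/N}+\Big(\sqrt2+\frac13\Big)\frac{Rt}{N-1}.$$

Since $\sqrt2+1/3<7/3$, this gives $\mu\le\mathsf{EB}(X)$.

**Sensitivity terms.** Let $v=\mathbb EQ$. If $H(\bar Q)<v$, then $\bar Q$ lies in

$$\{q\in[0,v):\mathrm{kl}(q/c,v/c)>L/N\}.$$

This set is an interval, because the divergence is nonincreasing in $q$ on $[0,v]$. It is excluded by (2) with $u=L$, so it has probability at most $e$. As $v\le c/2$, we have $\mathsf S(Q)\ge\sqrt{\rho v}$ outside this event.

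**Ranges.** The paired and separate ranges follow from $Z\in[-B,B]$ and $Z_i\in[0,B]$. In both cases $\mathbb EQ\le c/2$, since a variance is at most a quarter of the squared range. The generic response averages $(x+y)/2+(x-y)^2/(8\eta)$ over sibling pairs $(x,y)\in[-B,B]^2$. This function is at least $-B$. It is convex, so it is at most its largest corner value, $\max\{B,B^2/(2\eta)\}$.

**Endpoints.** For every admissible density $w$, Cauchy–Schwarz gives

$$\mathbb E[wZ]-\Delta=\mathbb E\big[(w-1)(Z-\mathbb E[Z\mid C])\big]\le\sqrt{\rho V}.$$

Also $\sqrt V\le\sqrt{V_1}+\sqrt{V_0}$ by the $L^2$ triangle inequality, and $\sqrt{\rho V}\le\rho\eta+V/(4\eta)$. Hence $\Psi\le\Theta$ for every estimator. Under a valid allocation, all terms are at least their targets with probability at least $1-\delta$. On that event $\Psi\le\Theta\le U$ for every candidate and grid point. ∎

### A.3 Proof of Theorem 1

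Suppose that $A=\{U>\Theta+W\}$ has probability at least $\beta=\exp(-u)$.

For a mean term, use (1), (3), and $\mathbb E_As\le\sqrt{\mathbb E_As^2}$ to obtain

$$\mathbb E_A\mathsf{EB}(X)-\mu\le\sigma\sqrt{\tfrac{2u}N}+\frac{Ru}{3N}+\sqrt{\tfrac{2t}N}\Big(\sigma+R\sqrt{\tfrac u{N-1}}\Big)+\frac{7Rt}{3(N-1)}\le\mathcal B_R(\sigma).$$

For a sensitivity term, (A.3) gives $\sqrt{H(q)}\le\sqrt q+\sqrt{cL/N}$. By Jensen's inequality,

$$\mathbb E_A\mathsf S(Q)\le\sqrt\rho\Big(\sqrt{\mathbb E_A\bar Q}+\sqrt{cL/N}\Big)\le\sqrt{\rho\,\mathbb EQ}+\sqrt\rho\,\mathcal A_c(\mathbb EQ,\operatorname{Var}Q).$$

In the last step, (2) supplies the first branch of the minimum and (1) supplies the second. If $\mathbb EQ=0$, then $\bar Q=0$ almost surely, and $H(0)=c(1-\exp(-L/N))$ gives the refined width.

Summing over the terms yields $\mathbb E_AU\le\Theta+W$, contradicting the definition of $A$. A union bound over candidates gives the family statement. Minimizing over a grid can only lower an endpoint. ∎

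Since $A$ is arbitrary in Lemma 1, the same proof covers split designs in which each term uses its own block and sample size.

## B Pilot-Based Planning: Construction and Proofs

### B.1 Simultaneous pilot bounds

Let $F$ count the scalar responses over all menu entries and candidates. Take one response $X$, with enclosure of length $R$ and center $x_0$. Let $D$ be the largest distance from $x_0$ to a point of the enclosure. On the estimation block, compute $\mathsf{EB}$ at level $\delta_{\rm plan}/(5F)$ for the five variables

$$\pm X,\qquad\pm(X-x_0)^2,\qquad|X-x_0|^3,$$

with ranges $R$, $D^2$, and $D^3$ respectively. After clipping to the known ranges, this gives bounds $\mu^\pm$ on $\mathbb EX$, $m_2^\pm$ on $\mathbb E(X-x_0)^2$, and $m_3^+$ on $\mathbb E|X-x_0|^3$. Let $d_-$ and $d_+$ be the least and greatest distances from $x_0$ to a point of $[\mu^-,\mu^+]$. Set

$$(\sigma^-)^2=(m_2^--d_+^2)_+,\qquad(\sigma^+)^2=\min\{R^2/4,\ (m_2^+-d_-^2)_+\},$$

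$$T^+=\min\big\{R(\sigma^+)^2,\ [(m_3^+)^{1/3}+d_+]^3\big\}.$$

**Coverage.** Given the design block, Proposition 1 shows that all $5F$ initial bounds hold with probability at least $1-\delta_{\rm plan}$. The derived bounds then hold because $T=\mathbb E|X-\mu|^3$ and $\sigma^2$ satisfy

$$\sigma^2=\mathbb E(X-x_0)^2-(\mu-x_0)^2\le R^2/4,\qquad T\le R\sigma^2,\qquad T^{1/3}\le\|X-x_0\|_3+|\mu-x_0|.$$

**Consistency.** Assume the consistency condition of Theorem 2. Each empirical Bernstein radius is $O_p(r_1^{-1/2})$. So is the error of each of the five sample means, by Chebyshev's inequality given the design block. The response $X$ is a linear combination of bounded statistics with convergent coefficients, so its moments converge to the moments $\mu,\sigma^2,T$ of the limiting response. Since $x_0\to\mu$, we obtain, in probability,

$$\mu^\pm\to\mu,\qquad d_\pm\to0,\qquad m_2^\pm\to\sigma^2,\qquad m_3^+\to T.$$

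The true moments obey the two caps, so the caps do not change the limits. Thus $\sigma^\pm\to\sigma$ and $T^+\to T$ in probability.

### B.2 The two power witnesses

**Supporting lines.** By (A.2), $\mathrm{kl}$ is a supremum of jointly convex functions. The set $\{(x,y):x\le y,\ \mathrm{kl}(x,y)\le L/N\}$ is therefore convex, so its upper boundary is concave. Hence $H$ is concave. Capping and taking a square root preserve concavity, so $f$ is concave. It is also constant on $[c/2,c]$. It thus has a supporting line at every point of $(0,c]$, which justifies (4).

Now fix a pilot history on which all the bounds of Appendix B.1 hold. We show that, over the final block, either witness implies

$$\Pr(U\ge0)\le(1-p)/J.\tag{B.1}$$

**Moment witness.** Targets increase with the means, and widths increase with the variances. Moreover, $\mathcal A_c$ is nonincreasing in $V$, because $\sqrt{V+x}-\sqrt V$ is nonincreasing for each $x\ge0$. So $\Theta+W\le\Theta^++W^+<0$, and Theorem 1 gives (B.1).

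**Normal witness.** We use the Berry–Esseen inequality in the following form (Shevtsova, 2011, Corollary 1). For IID variables with mean $\mu$, variance $\sigma^2>0$, and third absolute central moment $T<\infty$,

$$\sup_z\Big|\Pr\big(\bar Y\le\mu+z\sigma/\sqrt N\big)-\Phi(z)\Big|\le\frac{0.4748\,T}{\sigma^3\sqrt N}.$$

Take $z=\Phi^{-1}(q_N)$, which is nonnegative because $q_N\ge p\ge1/2$. Then

$$\Pr\big(\bar Y>\mu_Y^++z\sigma_Y^+/\sqrt N\big)\le1-q_N+\varepsilon_N=(1-p)/J-d\beta_s.$$

By the third event in (A.4), each $s_k$ exceeds $\sigma_k^++R_k\sqrt{2\log(1/\beta_s)/(N-1)}$ with probability at most $\beta_s$. Outside these $d+1$ events, (4) and (6) give $U<0$. This proves (B.1).

### B.3 Proof of Theorem 2

**Safety.** Given any pilot history, the selected entry is fixed and the final anchors are IID. Proposition 1 applies, whether or not the pilot bounds are correct. If no entry is feasible, nothing is certified.

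**Conditional power.** The pilot bounds hold together with probability at least $1-\delta_{\rm plan}$. On that event, (B.1) holds for every candidate of every feasible entry. A union bound over the $J$ candidates gives the selected entry conditional power at least $p$.

**Oracle limit.** By Appendix B.1 and the convergence of the supporting lines, every input to a witness converges in probability to its population value.

If a limiting $\sigma_Y$ is zero, the population normal witness is disabled. In that case $\sigma_Y^-\to0$ in probability, and the denominator condition forces $\Pr(\sigma_Y^-=0)\to1$. So the pilot also disables this witness with probability tending to one.

The remaining decisions are the test (5), the test $q_N<1$, and the test (6) when the limiting $q_N$ is below $1$. Each compares a threshold with a function of the inputs that is continuous at their limit. By separation, the limiting value differs from the threshold. Each decision therefore agrees with its population version with probability tending to one.

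There are finitely many decisions, so they all agree with probability tending to one. The two planners then have the same feasible entries, and $\widehat N=N_{\rm wit}$. ∎
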